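# Meeting the Error Rate Without Remembering the Order: the Exact Price of Calibrating on a Multiset

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inductive conjugate predictor (ICP) decides when to refuse from the multiset of its calibration points. For i.i.d. data this multiset is a sufficient statistic, so the order of the points appears useless. We show that order matters once the target error rate is applied to the predictions actually made. Charge a predictor for refusals beyond those of an oracle and for errors beyond the target. Near any regular distribution, the least worst-case cost of $T$ predictions among rules that see only the multiset is $(c+o(1))\sqrt T$. We compute $c$ and show that ICP with one added term attains it. Even full knowledge of the distribution can only halve the long-run variance of the number of errors in excess of the target. Yet ICP calibrated on just the latest block of $T^{2/3}$ points costs $O(T^{1/3}\log T)$. Discarding almost all the data therefore beats every symmetric way of using it.

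## 1 INTRODUCTION

**Motivation** Anonymous (2016) proposed ICP to hold the error rate of non-refused, or *decisive*, predictions at a target $\epsilon$. That paper distinguishes the data sequence $Z_1^m$ from the multiset $\Sigma_m$, and its calibration step reads only a multiset. Its theorems concern the probability that one prediction is wrong, while its experiments report the fraction of many predictions that were wrong. We ask whether the multiset is enough for controlling that fraction when labels keep arriving.

For each single prediction it is enough. Running any rule on a fresh random permutation of the past preserves its error and refusal probabilities at every step. This does not preserve the dependence between steps, which determines how far the realized error rate strays from $\epsilon$.

**Applications** The question arises whenever a classifier is recalibrated on a growing pool of labeled cases and audited on its record. Examples are screening systems that pass hard cases to a person, and language models that may decline to answer.

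**Organization & Contributions** Section 2 defines the cost and discusses earlier work. Subsection 3.1 computes the cost of ICP with a margin. Subsection 3.2 proves our main result, that no rule based on the multiset does better, even in the constant. Subsection 3.3 treats rules that know the distribution, and Subsection 3.4 shows that forgetting old data gives a faster rate. Sections 4 and 5 give an example and state the limits of the results.

## 2 PROBLEM DESCRIPTION & BACKGROUND

We describe the protocol and the cost, and then place them in the conformal literature.

### 2.1 Classification with Refuse Option

The examples $Z_t=(X_t,Y_t)$ are i.i.d. from $\mathcal D$. A non-conformity score, trained in advance, gives each label $y$ of an object a value $\alpha^y$. As in Algorithm 2 of Anonymous (2016), the conjugate predictor keeps $y$ if $\alpha^y\le\max(\alpha^*,\min_{y'\ne y}\alpha^{y'})$, and refuses unless one label remains. We break ties for the smallest score by a fixed rule. The prediction is then decisive exactly when the second smallest score $S$ exceeds the threshold $\alpha^*$. Let $L\in\{0,1\}$ indicate that the most conforming label is wrong.

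ICP takes the least $\alpha^*$ for which the numbers $C$ of decisive predictions and $E$ of decisive errors on the calibration set satisfy
$$\frac{E+1}{C+1}\le\epsilon. \tag{1}$$

We work online. At step $t$ a *predictor* sees $Z_1,\dots,Z_{t-1}$, the score $S_t$, and a random seed independent of the data. It predicts ($d_t=1$) or refuses ($d_t=0$), and then learns $Z_t$.

**Definition.** A predictor is *order-blind* if, for each $t$ and each seed, $d_t$ is invariant under permutations of $Z_1,\dots,Z_{t-1}$.

Such a predictor may depend on $t$ and on the horizon $T$. It need not be stable, and it need not use a threshold.

### 2.2 Controlling the Realized Error Rate

The record of a predictor is $C_T=\sum_{t\le T}d_t$ and $E_T=\sum_{t\le T}d_tL_t$. Its *surplus* is
$$B_T=\epsilon C_T-E_T=\sum_{t\le T}D_t,\qquad D_t=(\epsilon-L_t)d_t .$$
The record meets the target when $B_T\ge0$.

Assume that $S$ has a continuous distribution function $F_S$, so that $U=1-F_S(S)$ is uniform. Put
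$$\eta(u)=P(L=1\mid U=u),\qquad \mu(a)=\int_0^a(\epsilon-\eta(u))\,du .$$
We call $\mathcal D$ *regular* if $\eta$ is nondecreasing, $\mu(a^*)=0$ for some $a^*\in(0,1)$, and $\eta$ has a continuous positive derivative near $a^*$. Then $q=\eta(a^*)>\epsilon$, and there are $k_1,k_2>0$ with
$$k_1\le\frac{\eta(u)-q}{u-a^*}\le k_2\qquad(u\ne a^*). \tag{2}$$
We assume regularity throughout. The *oracle* predicts when $U<a^*$, and its decisive error probability is exactly $\epsilon$. Define
$$g(Z)=(\epsilon-L)\mathbf 1\{U<a^*\},\qquad \sigma^2=\mathbb Eg^2=a^*\epsilon(1-\epsilon),\qquad\lambda=\frac1{q-\epsilon}.$$
Note that $\mathbb Eg=0$. For a price $M>\lambda$, the *cost* of a predictor is
$$J_T=(a^*T-\mathbb EC_T)+M\,\mathbb E(E_T-\epsilon C_T)^+ .$$
The first term counts refusals beyond the oracle's, and the second charges $M$ for each error beyond the target. At a price below $\lambda$ it would pay to miss the target permanently.

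Given the past and the seed, let $A_t\subseteq[0,1]$ be the set of values of $U_t$ at which the predictor and the oracle disagree. Let $\delta_t$ be its length, and put $\psi_t=\lambda\int_{A_t}|\eta(u)-q|\,du$.

**Lemma 2.1.** *For every predictor, $a^*T-\mathbb EC_T=\lambda\mathbb EB_T+\sum_{t\le T}\mathbb E\psi_t$. Hence*
$$J_T=\mathbb E\max\{\lambda B_T,(\lambda-M)B_T\}+\sum_{t\le T}\mathbb E\psi_t. \tag{3}$$
*Moreover $\psi_t\ge\lambda k_1\delta_t^2/4$, and $\psi_t\le\lambda k_2\delta_t^2/2$ for a threshold rule.*

*Proof.* Since $1=\lambda(q-\epsilon)$, the conditional mean of $d_t+\lambda D_t$ is $\lambda\int d_t(u)(q-\eta(u))\,du$. For the oracle this mean is $a^*$. Subtracting gives $\psi_t$, and we sum over $t$. The two bounds follow from (2), because $\int_A|u-a^*|\,du\ge|A|^2/4$ for every set $A$. □

In particular, no predictor with $\mathbb EE_T\le\epsilon\,\mathbb EC_T$ refuses less than the oracle on average.

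### 2.3 Conformal Prediction and Earlier Work

The classical description of an online error record is the following.

**Theorem 2.2.** *(Vovk, 2002) On i.i.d. data, a smoothed conformal predictor at level $\epsilon$, run online, errs independently at different steps, with probability $\epsilon$ at each.*

Its error count thus fluctuates on the scale $\sqrt T$. Vovk et al. (2005) also show that order-invariant set predictors valid under all exchangeable laws are dominated by conformal predictors. Our lower bounds assume no such validity.

Conjugate scores are studied by Kocak et al. (2016). Rules close to (1) are analyzed, for a single prediction, by Wang et al. (2025) and Angelopoulos (2026). We do not use the claim of Anonymous (2016) that (1) always bounds the decisive error probability by $\epsilon$. It fails when $L$ is independent of $S$ and $\epsilon<\mathbb EL<1$. Wang et al. (2026) discuss obstacles of this kind.

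Methods that control the record on arbitrary sequences update a state recursively (Kocak et al., 2017; Gibbs and Candès, 2021; Humbert et al., 2025). Ao et al. (2024), Gui et al. (2026) and Liu (2026) study what any online method must pay for a constraint on its record. Bounds that apply to all methods cannot separate order-blind methods from the others. To our knowledge, both the separation and the exact order-blind optimum are new.

Our main proof combines the orthogonal expansion of Hoeffding (1948), the integration by parts behind the van Trees inequality (Gill and Levit, 1995), and the complex products of McLeish (1974). Lemma 3.1 is an expansion in the style of Bahadur (1966). Theorem 3.5 was suggested by the time-reversal argument of Lyons and Zheng (1988).

## 3 ORDER-BLIND CONJUGATE PREDICTION

We first analyze one order-blind predictor and then show that it is optimal. Below, $N$ is standard normal with density $\varphi$ and distribution function $\Phi$, and $\|\cdot\|$ is the $L^2$ norm.

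### 3.1 Conjugate Prediction with a Margin

Algorithm 1 adds one term to (1). For $z=0$ it is ICP recalibrated after every example.

**Algorithm 1** $\mathrm{ICP}_z$ at step $t$

**Input:** multiset $\{Z_1,\dots,Z_{t-1}\}$, target $\epsilon$, margin $z\in\mathbb R$, object $X_t$

**Output:** a label or a refusal

1. *Calibrate:* take the least $\alpha^*$ whose counts $(E,C)$ on the multiset satisfy
$$E+1+\tfrac z2\sqrt{\epsilon(1-\epsilon)C}\le\epsilon(C+1). \tag{4}$$
If there is none, take $\alpha^*=\infty$.
2. *Predict:* output the most conforming label if $S_t>\alpha^*$, and refuse otherwise.

With $n$ calibration points, the algorithm predicts when $U<\hat a_n$, where $\hat a_n=1-F_S(\alpha^*)$. Write
$$G_n(a)=\sum_{i\le n}(\epsilon-L_i)\mathbf 1\{U_i<a\},\qquad\text{so that}\qquad G_n(a^*)=\sum_{i\le n}g(Z_i).$$
The constants in our upper bounds depend only on $\epsilon,z,M,k_1,k_2$ and on positive lower bounds for $a^*$, $1-a^*$ and $q-\epsilon$.

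**Lemma 3.1.** *For $n\ge2$ we have $\mathbb E(\hat a_n-a^*)^2=O(\log n/n)$ and*
$$n\mu(\hat a_n)=-G_n(a^*)+\tfrac z2\sigma\sqrt n+R_n,\qquad\|R_n\|=O(n^{1/4}\log n).$$
*If $z=0$, then also $|\mathbb ER_n|=O(\log n)$.*

*Proof.* We may take $n$ large. For an interval $I$ and $l\in\{0,1\}$, count the points with $U_i\in I$ and $L_i=l$. With probability at least $1-n^{-4}$, all these counts are within
$$O\big(\sqrt{n|I|\log n}+\log n\big) \tag{5}$$
of their means. This follows from Bernstein's inequality for endpoints in $n^{-1}\mathbb Z$, a union bound, and monotonicity in $I$. We work on this event. Its complement is negligible because $R_n=O(n)$.

Let $W=G_n-n\mu$, so that $\sup|W|=O(\sqrt{n\log n})$. Put $r=K\sqrt{\log n/n}$ for a large constant $K$. By (2), $\mu(a^*-r)\ge r/(2\lambda)$, and $\mu(a)\le-r/\lambda$ for $a\ge a^*+r$. Thus (4) holds at $a^*-r$ and fails from $a^*+r$ on. This gives $|\hat a_n-a^*|\le r$.

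Inequality (4) holds at $\hat a_n$ and fails when one more point is accepted. Since $C=na^*+O(\sqrt{n\log n})$ there,
$$G_n(\hat a_n)=\tfrac z2\sqrt{\epsilon(1-\epsilon)C}+O(1)=\tfrac z2\sigma\sqrt n+O(\sqrt{\log n}).$$
By (5), $W(\hat a_n)=G_n(a^*)+O(n^{1/4}\log n)$. Subtracting proves the expansion.

Now let $z=0$. Take $n+1$ points, and let $\hat a_{(i)}$ be computed without point $i$. By exchangeability,
$$(n+1)\,\mathbb E\mu(\hat a_n)=\mathbb E\sum_{i\le n+1}(\epsilon-L_i)\mathbf 1\{U_i<\hat a_{(i)}\}.$$
Outside an event of probability $O(n^{-3})$, (5) holds for the full sample and for all leave-one-out samples. Then $G_{n+1}(\hat a_{(i)})=O(1)$ for every $i$. For $\Delta=|\hat a_{(i)}-\hat a_{(j)}|$ this gives
$$n\Delta/(2\lambda)=O(\sqrt{n\Delta\log n}+\log n),$$
so $n\Delta=O(\log n)$. All the $\hat a_{(i)}$ therefore lie in an interval containing $O(\log n)$ sample points. The sum above is then $G_{n+1}(\hat a_{(1)})+O(\log n)=O(\log n)$. Finally, $\mathbb ER_n=n\,\mathbb E\mu(\hat a_n)$. □

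The following weights appear in both the upper and the lower bound:
$$w_t=1-\sum_{n=t}^{T-1}\frac1n,\qquad1\le t\le T.$$
They satisfy $\max_t|w_t|\le1+\log T$ and
$$\sum_{t\le T}w_t=1,\qquad w_t-\frac1{t-1}\sum_{s<t}w_s=1\ \ (t\ge2),\qquad\sum_{t\le T}w_t^2=T-\sum_{n<T}\frac1n. \tag{6}$$
The first two identities follow by exchanging sums. The third follows from them and the updating formula for a sum of squares, in which $\bar y_s$ is the mean of $y_1,\dots,y_s$:
$$\sum_{s\le t}(y_s-\bar y_t)^2=\sum_{s=2}^t\frac{s-1}s(y_s-\bar y_{s-1})^2=\sum_{s=2}^t\frac s{s-1}(y_s-\bar y_s)^2. \tag{7}$$

**Theorem 3.2.** *For $\mathrm{ICP}_z$,*
$$\Big\|B_T-z\sigma\sqrt T-\sum_{t\le T}w_tg(Z_t)\Big\|=O(T^{1/4}\log T),\qquad\sum_{t\le T}\mathbb E\psi_t=O(\log^2T). \tag{8}$$
*Consequently $B_T/\sqrt T$ converges in law to $\sigma(z+N)$, and*
$$\frac{a^*T-\mathbb EC_T}{\sqrt T}\to\lambda\sigma z,\qquad\frac{\mathbb E(E_T-\epsilon C_T)^+}{\sqrt T}\to\sigma\big(\varphi(z)-z\Phi(-z)\big).$$

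*Proof.* The variables $D_t-g(Z_t)-\mu(\hat a_{t-1})$ are martingale differences with second moments at most $\mathbb E|\hat a_{t-1}-a^*|$. Their sum has norm $O((T\log T)^{1/4})$. By Lemma 3.1,
$$\sum_{n=1}^{T-1}\mu(\hat a_n)=-\sum_{n=1}^{T-1}\frac{G_n(a^*)}n+z\sigma\sqrt T$$
up to a term of norm $O(T^{1/4}\log T)$. Collecting the coefficient of each $g(Z_t)$ gives the first bound. The second follows from Lemmas 2.1 and 3.1.

Lindeberg's theorem and (6) give the limit law. Since $B_T/\sqrt T$ is bounded in $L^2$, its mean and the mean of its negative part also converge. Lemma 2.1 completes the proof. □

**Remark** The weights are negative early and positive late, and their average tends to zero. The fluctuation of the record is thus a contrast between late and early examples. This suggests that a rule reading only the multiset cannot detect and correct it.

### 3.2 The Exact Price of Ignoring the Order

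To keep a predictor from being tailored to one distribution, we test it on a shrinking neighborhood of that distribution.

**More Notation & Observations:**

i. Fix a regular $\mathcal D$, with its $U$, $g$, $\sigma$ and $\lambda$. For small $\theta\ge0$ define $d\mathcal D_\theta=(1+\theta g)\,d\mathcal D$.

ii. This change lowers the odds of an error on $\{U<a^*\}$ by a constant factor $1-O(\theta)$. It preserves the probability of that set and changes nothing outside it. For $a\ge a^*$, $\mu(a)$ becomes $\mu(a)+\theta\sigma^2$. So $\mathcal D_\theta$ is regular, and its oracle predicts when $U<a_\theta$, where $\mu(a_\theta)=-\theta\sigma^2$. In particular $\theta\sigma^2\le a_\theta-a^*=O(\theta)$.

iii. The parameters $\sigma_\theta,\lambda_\theta$ tend to $\sigma,\lambda$ as $\theta\to0$, and (2) holds uniformly in small $\theta$. Indeed, $\eta$ changes only at $u<a^*$, where it decreases by $O(\theta)=O(a_\theta-u)$. Passing to the quantile scale of $\mathcal D_\theta$ changes lengths by a factor $1+O(\theta)$.

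**Theorem 3.3.** *Let $\mathcal D$ be regular, let $M>\lambda$, and define $z$ by $\Phi(-z)=\lambda/M$. Then*
$$\lim_{T\to\infty}\ \inf_{\text{order-blind}}\ \sup_{0\le\theta\le T^{-1/5}}\frac{J_T(\mathcal D_\theta)}{\sqrt T}=M\sigma\varphi(z).$$
*The predictors in the infimum may depend on $\mathcal D$, $M$ and $T$. The limit is attained by $\mathrm{ICP}_z$. In particular, the unmodified rule (1) is optimal at the price $M=2\lambda$.*

*Proof.* By observation iii, (8) holds uniformly in $\theta$. The limits in Theorem 3.2 therefore hold along every sequence $\theta_T\to0$. The normalized cost of $\mathrm{ICP}_z$ tends to
$$\lambda\sigma z+M\sigma(\varphi(z)-z\Phi(-z))=M\sigma\varphi(z).$$

For the lower bound, put $h=T^{-1/5}$ and draw $\theta$ from the density
$$p(\theta)=\frac2h\sin^2\frac{\pi\theta}h\quad\text{on }[0,h],\qquad\text{for which}\quad\int\frac{p'^2}p=\frac{4\pi^2}{h^2}. \tag{9}$$
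It suffices to bound the average cost, and expectations now include $\theta$. Take any sequence of order-blind predictors, and put $\xi=B_T/\sqrt T$. Pass to a subsequence on which the normalized average cost tends to its lower limit, which we may assume finite. Lemma 2.1, applied to each $\mathcal D_\theta$, gives
$$\mathbb E|\xi|=O(1),\qquad\sum_{t\le T}\mathbb E\delta_t^2=O(\sqrt T).$$
Here $\delta_t$ is the conditional $\mathcal D_\theta$-probability of disagreeing with the oracle of $\mathcal D_\theta$. On a further subsequence, $\mathbb E\xi$ tends to some $x$.

That oracle has increment $g_\theta=(\epsilon-L)\mathbf 1\{U<a_\theta\}$. We have $\int g_\theta\,d\mathcal D_\theta=0$, and $g_\theta g=g^2$ because $a_\theta\ge a^*$. Integrating over $Z_t$ alone, we get
$$\Big|\int D_t\,d\mathcal D_\theta\Big|\le\delta_t,\qquad\Big|\int D_t\,g\,d\mathcal D-\sigma^2\Big|\le2\delta_t .$$
Since $\sqrt T=o(Th^2/\log T)$, Proposition 3.4 below applies. Take $f(y)=\max\{\lambda y,(\lambda-M)y\}$. By (3) and $\lambda_\theta\to\lambda$, the normalized average cost is at least $\mathbb Ef(\xi)-o(1)$. Its limit is therefore at least $\mathbb Ef(x+\sigma N)$.

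This convex function of $x$ has derivative $\lambda-M\Phi(-x/\sigma)$. It is smallest at $x=\sigma z$, where it equals $M\sigma\varphi(z)$. □

**Proposition 3.4.** *Let $g$ be any function with $|g|\le1$, mean $0$ and variance $\sigma^2>0$ under $\mathcal D$. Let $h=h_T\to0$, let $\theta$ have density (9), and given $\theta$ let the $Z_t$ be i.i.d. from $\mathcal D_\theta=(1+\theta g)\mathcal D$. For each $T$ and $t\le T$, let $D_t\in[-1,1]$ be a function of the seed, $Z_t$, and the multiset $\{Z_1,\dots,Z_{t-1}\}$. With integrals over $Z_t$ alone, put*
$$m_t=\int D_t\,d\mathcal D_\theta,\qquad\rho_t=\int D_t\,g\,d\mathcal D,\qquad\xi=T^{-1/2}\sum_{t\le T}D_t .$$
*Suppose that, along a sequence of horizons, $\mathbb E|\xi|=O(1)$, $\mathbb E\xi\to x$, and*
$$\sum_{t\le T}\|m_t\|^2=o\Big(\frac{Th^2}{\log T}\Big),\qquad\sum_{t\le T}\|\rho_t-\sigma^2\|^2=o\Big(\frac T{\log T}\Big). \tag{10}$$
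*Then $\liminf\mathbb Ef(\xi)\ge\mathbb Ef(x+\sigma N)$ for every convex $f:\mathbb R\to[0,\infty)$.*

*Proof.* Assume $h\le1/2$. Given $\theta$, the variables $s_t=g(Z_t)/(1+\theta g(Z_t))$ are independent and centered, with $|s_t|\le2$ and variance at most $2$. Fix $u\in\mathbb R$, on which the constants below may depend. With $\mathrm i=\sqrt{-1}$, put
$$b_t=\frac{\mathrm iuw_t}{\sqrt T},\qquad\Lambda_n=\prod_{t\le n}(1+b_ts_t),\qquad V=\frac1{\sqrt T}\sum_{t\le T}w_ts_t .$$
By (6), $\sum|b_t|^2\le u^2$. Hence $|\Lambda_n|\le e^{2u^2}$. Also $\mathbb E_\theta\Lambda_n=1$.

*Step 1: symmetric statistics.* Let $F$ be bounded and symmetric in $Z_1,\dots,Z_n$. It may also depend on the seed and on $\theta$. For $0\le k\le n$ put
$$c_k(F)=\mathbb E_\theta[Fs_1\cdots s_k]=\mathbb E_0\Big[F\prod_{j\le k}g(Z_j)\prod_{k<j\le n}(1+\theta g(Z_j))\Big]. \tag{11}$$
The $\binom nk$ products of $k$ distinct $s_j$ are orthogonal under $\mathcal D_\theta$. By symmetry each has inner product $c_k(F)$ with $F$. Bessel's inequality gives $\binom nk c_k(F)^2\le2^k\,\mathbb E_\theta F^2$.

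Let $e_k$ be the $k$th elementary symmetric polynomial of $b_1,\dots,b_n$. Cauchy–Schwarz gives $|e_k|^2\le\binom nku^{2k}/k!$. For $1\le k\le n$ we have $\binom nk/\binom n{k-1}=(n-k+1)/k$ and $k(n-k+1)\ge n$. Therefore
$$\sum_{k=1}^n\frac{|e_k\,c_{k-1}(F)|}{n-k+1}\le\Big(\frac{\mathbb E_\theta F^2}n\Big)^{1/2}\sum_{k\ge1}\frac{(2u^2)^{k/2}}{\sqrt{k!}}, \tag{12}$$
and the last series converges.

*Step 2: one prediction.* Let $t\ge2$ and $n=t-1$. Integrating out $Z_T,\dots,Z_t$ gives
$$\mathbb E[D_t(\Lambda_T-1)]=\mathbb E[m_t(\Lambda_n-1)]+b_t\,\mathbb E[\rho_t\Lambda_n].$$
The last term is $b_t\sigma^2+O(|b_t|\,\|\rho_t-\sigma^2\|)$. Both $m_t$ and $\rho_t$ are symmetric in $Z_1,\dots,Z_n$, so the first term equals $\sum_{k=1}^ne_k\int c_k(m_t)\,p\,d\theta$.

Since $\partial m_t/\partial\theta=\rho_t$, differentiating (11) and using symmetry gives
$$\frac d{d\theta}c_{k-1}(m_t)=(n-k+1)\,c_k(m_t)+c_{k-1}(\rho_t).$$
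The density $p$ vanishes at both endpoints, so integration by parts yields
$$\int c_k(m_t)\,p\,d\theta=-\frac1{n-k+1}\int\big[c_{k-1}(m_t)\,p'+c_{k-1}(\rho_t)\,p\big]\,d\theta .$$
Write $\rho_t=\sigma^2+(\rho_t-\sigma^2)$. The constant contributes only at $k=1$, where it gives $-\sigma^2e_1/n$. We bound all other terms by (12), followed by Cauchy–Schwarz in $\theta$ and (9). By (6), $b_t-e_1/n=\mathrm iu/\sqrt T$. Thus
$$\mathbb E[D_t(\Lambda_T-1)]=\frac{\mathrm iu\sigma^2}{\sqrt T}+O\Big(\frac{\|m_t\|}{h\sqrt n}+\Big(|b_t|+\frac1{\sqrt n}\Big)\|\rho_t-\sigma^2\|\Big).$$

*Step 3: the whole record.* The term $t=1$ is $O(1)$. By Cauchy–Schwarz and (10), the remainders sum to $o(\sqrt T)$. Hence
$$\mathbb E[\xi\Lambda_T]\to x+\mathrm iu\sigma^2 .$$

Expanding logarithms gives $\Lambda_T=\exp(\mathrm iuV+u^2Q/2+o(1))$ uniformly, where $Q=T^{-1}\sum w_t^2s_t^2\le4$. Uniformly in $\theta$, the conditional mean of $Q$ tends to $\sigma^2$ and its conditional variance is $O(\log^2T/T)$. Chebyshev's inequality at distance $T^{-1/5}$ shows that $Q=\sigma^2+o(1)$ outside an event of probability $o(T^{-1/2})$.

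Now use $|\xi|\le\sqrt T$, $\mathbb E|\xi|=O(1)$ and $\mathbb E\Lambda_T=1$. We obtain $\mathbb Ee^{\mathrm iuV}\to e^{-u^2\sigma^2/2}$ and
$$\mathbb E[\xi e^{\mathrm iuV}]\to(x+\mathrm iu\sigma^2)e^{-u^2\sigma^2/2}=\mathbb E[(x+\sigma N)e^{\mathrm iu\sigma N}].$$

*Step 4: convexity.* These limits hold for every $u$. So $V$ converges in law to $\sigma N$, and Fourier inversion with dominated convergence gives
$$\mathbb E[(\xi-x-V)\chi(V)]\to0 \tag{13}$$
for smooth compactly supported $\chi$. Since $\mathbb E|\xi|$ and $\mathbb E|V|$ are bounded, uniform approximation extends (13) to continuous compactly supported $\chi$.

Suppose first that $f$ is continuously differentiable, and take such a $\chi$ with values in $[0,1]$. Since $f$ is convex and nonnegative,
$$f(\xi)\ge\chi(V)\big[f(x+V)+f'(x+V)(\xi-x-V)\big].$$
By (13), $\liminf\mathbb Ef(\xi)\ge\mathbb E[\chi(\sigma N)f(x+\sigma N)]$. Let $\chi$ increase to $1$. A general $f$ is the increasing limit of its Moreau envelopes, which are nonnegative, convex and continuously differentiable. Monotone convergence finishes the proof. □

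**Remark** Proposition 3.4 does not involve refusals. For prediction sets, take $D_t=\epsilon-\mathbf 1\{\text{error at step }t\}$, and let $g$ be the same quantity for an oracle with coverage $1-\epsilon$. Then $\sigma^2=\epsilon(1-\epsilon)$. Among order-blind predictors satisfying the hypotheses, the independent errors of Theorem 2.2 are thus asymptotically the least variable possible.

### 3.3 Predictors That Know the Distribution

The order $\sqrt T$ is not caused by estimation alone. It persists when $\mathcal D$ is known, provided the record may be inspected before the horizon.

**Theorem 3.5.** *Let $\mathcal D$ be regular, and allow predictors to depend on $\mathcal D$.*

1. *Any order-blind predictors, one for each horizon, satisfy*
$$\liminf_{T\to\infty}\frac{\max_{t\le T}J_t}{\sqrt T}\ge\frac{\sigma^2\min(\lambda,M-\lambda)}{4\sqrt{2e}}.$$
2. *An order-blind predictor that runs indefinitely with $\mathbb E\delta_t\to0$ satisfies $\limsup\operatorname{Var}(B_t)/t\ge\sigma^2/2$. Some such predictor has $\operatorname{Var}(B_t)/t\to\sigma^2/2$.*

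*Proof.* Define $\rho_t$ as in Proposition 3.4, so that $|\rho_t-\sigma^2|\le\delta_t$.

*Part 1.* Passing to a subsequence, we may assume $\max_{t\le T}J_t=O(\sqrt T)$. Lemma 2.1 then gives $\sum_{t\le T}\mathbb E\delta_t=O(T^{3/4})$. Put $n=\lfloor T/2\rfloor$ and $b=\mathrm i/\sqrt n$. For a set $I$ of at most $n$ steps, let $\Lambda_I=\prod_{s\in I}(1+bg(Z_s))$. Then $|\Lambda_I|\le\sqrt e$ and $\mathbb E\Lambda_I=1$.

For $0\le j,k<n$, put $t=j+k+1$ and choose any $I\subseteq\{1,\dots,t-1\}$ of size $k$. By order-blindness, the numbers
$$v_{jk}=\mathbb E[D_t\Lambda_I],\qquad r_{jk}=\mathbb E[\rho_t\Lambda_I]$$
do not depend on the choice of $I$. Consequently
$$\mathbb E\big[(B_{k+n}-B_k)\Lambda_{\{1,\dots,k\}}\big]=\sum_{j<n}v_{jk},$$
$$\mathbb E\big[(B_{j+n}-B_j)\Lambda_{\{j+1,\dots,j+n\}}\big]=\sum_{k<n}(v_{jk}+b\,r_{jk}).$$
Sum the first identity over $k$, sum the second over $j$, and subtract. The $v_{jk}$ cancel, leaving
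$$n^{-1/2}\Big|\sum_{j,k}r_{jk}\Big|\le4\sqrt e\,n\max_{t\le T}\mathbb E|B_t| .$$
Since $|r_{jk}-\sigma^2|\le\sqrt e\,\mathbb E\delta_{j+k+1}$, the double sum is $(\sigma^2+o(1))n^2$. Finally, $J_t\ge\min(\lambda,M-\lambda)\mathbb E|B_t|$ by (3).

*Part 2.* The number $\gamma_t=\mathbb E[D_tg(Z_s)]$ is the same for all $s<t$. Put $y_t=\sigma^{-2}\sum_{j=2}^t\gamma_j$. For $s\le t$,
$$\mathbb E[B_tg(Z_s)]=\mathbb E\rho_s+\sigma^2(y_t-y_s).$$
Suppose $\limsup\operatorname{Var}(B_t)/t<c\sigma^2$. The variables $g(Z_s)/\sigma$ are centered and orthonormal, and $\mathbb E\rho_s\to\sigma^2$. Bessel's and Minkowski's inequalities give, for large $t$,
$$c\ge\frac1t\sum_{s\le t}(1+y_t-y_s)^2\ge(1+\Delta_t)^2+\frac1t\sum_{s\le t}\Delta_s^2,$$
where $\Delta_s=y_s-\bar y_s$ and the second inequality uses (7). With $x=\liminf|\Delta_t|$, we get $c\ge(1-x)^2+x^2\ge1/2$.

To attain the bound, note that $\mu$ near $a^*$ has a Lipschitz inverse, defined on a neighborhood of $0$. At step $n+1$ predict when $U<a$, where $\mu(a)=-G_n(a^*)/(2n)$. If this value lies outside the neighborhood, which has exponentially small probability, use $a^*$. The martingale argument of Theorem 3.2 gives
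$$\Big\|B_T-\sum_{t\le T}\frac{1+w_t}2\,g(Z_t)\Big\|=o(\sqrt T).$$
By (6), the variance of the sum is $(1/2+o(1))\sigma^2T$. □

### 3.4 Calibrating on Recent Points Only

A coarse use of the order escapes both cost bounds. Split the steps into blocks of length $n=\lceil T^{2/3}\rceil$. *Forgetful ICP* runs $\mathrm{ICP}_0$ in the first block. In each later block it uses the threshold that (1) selects from the preceding block alone. It never consults its own record.

**Theorem 3.6.** *For regular $\mathcal D$, forgetful ICP satisfies $\max_{t\le T}J_t=O(T^{1/3}\log T)$. The bound holds uniformly over the $\mathcal D_\theta$ of Theorem 3.3.*

*Proof.* By (8), $\|B_t\|=O(\sqrt n)$ for $t\le n$. For $s>n$, let $a(s)$ be the value of $\hat a_n$ in use at step $s$. Write
$$B_t-B_n=\sum_{s=n+1}^t\big[g(Z_s)+\mu(a(s))\big]+\sum_{s=n+1}^t\big[D_s-g(Z_s)-\mu(a(s))\big].$$
The second sum is a martingale with norm $O(T^{1/2}(\log n/n)^{1/4})$.

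Let $H_j$ be the sum of $g$ over block $j$. By Lemma 3.1, a complete block $j\ge2$ contributes
$$H_j-H_{j-1}+R^{(j-1)}$$
to the first sum, where the $R^{(j)}$ are independent copies of $R_n$. The $H_j$ telescope to a term of norm $O(\sqrt n)$, and an incomplete last block adds $O(\sqrt n)$. There are at most $T/n$ remainders. By independence and the bound on $\mathbb ER_n$, their sum has norm
$$O\Big(\frac Tn\log n+\sqrt{\frac Tn}\,n^{1/4}\log n\Big).$$
Hence $\|B_t\|=O(T^{1/3}\log T)$ for all $t\le T$.

Lemmas 2.1 and 3.1 also give $\sum_{t\le T}\mathbb E\psi_t=O(\log^2n+T\log n/n)$. Now apply (3). Uniformity follows from observation iii. □

## 4 A NUMERICAL EXAMPLE

Take $\eta(u)=u/5$, so that the base classifier errs 10% of the time, and set $\epsilon=5\%$. Then $a^*=1/2$, $\lambda=20$ and $\sigma\approx0.154$. Table 1 evaluates the limits in Theorem 3.2. By Theorem 3.3, each row is optimal among order-blind predictors at its price.

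Table 1: Limiting Performance of $\mathrm{ICP}_z$ (Computed, Not Simulated)

| Price $M$ | Margin $z$ | $P(E_T>\epsilon C_T)$ | Extra refusals | Excess errors |
|---|---|---|---|---|
| 40 | 0 | 0.50 | $o(\sqrt T)$ | $0.061\sqrt T$ |
| 400 | 1.645 | 0.05 | $5.07\sqrt T$ | $0.0032\sqrt T$ |
| 2000 | 2.326 | 0.01 | $7.17\sqrt T$ | $0.00052\sqrt T$ |

For forgetful ICP, both of the last two columns are $o(\sqrt T)$.

## 5 DISCUSSIONS

The calibration multiset is enough for each prediction taken alone, but not for the record. Among rules confined to it, the conjugate calibration inequality with a margin is optimal down to the constant. The same inequality applied to recent points has a cost of smaller order.

The results assume a fixed score, a regular distribution, and labels that are revealed after refusals too. They are asymptotic, and we have not determined the horizon at which forgetting begins to pay. We do not claim that the rate in Theorem 3.6 or the constant in part 1 of Theorem 3.5 is optimal.
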